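\documentclass[twocolumn]{article}
\usepackage[margin=20mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}

\title{A short convergence analysis of dynamical systems\\
for optimization with decreasing damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Tabei--Tanaka (2026) proved a convergence rate for the inertial system
with damping $r/t^{\alpha}$, $0<\alpha\le 1$, and a strongly convex
objective function. We give a simpler proof. We take an energy known for
constant damping and insert the current value of the damping coefficient.
Since this coefficient is monotone, its variation costs at most a factor
$\mathrm{e}$ over the whole trajectory. The argument consists of one
comparison and one differential inequality, and it applies unchanged to
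every $\mathrm{C}^1$ damping coefficient that decreases to zero.
\end{abstract}

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be an objective function with minimizer
$x_*$ and minimum value $f_*$. Momentum methods for minimizing $f$ are
modeled in continuous time by the system
\begin{equation}
  \ddot{x}+a(t)\dot{x}+\nabla f(x)=0,
  \label{eq:general}
\end{equation}
where $a(t)>0$ is a damping coefficient. We are interested in the decay of
$f(x(t))-f_*$, above all for
\begin{equation}
  \ddot{x}+\frac{r}{t^{\alpha}}\dot{x}+\nabla f(x)=0
  \quad (r>0,\ 0<\alpha\le 1).
  \label{eq:power}
\end{equation}
The case $\alpha=1$ models Nesterov's accelerated gradient method
\cite{SBC}. The usual tool for such questions is a Lyapunov function, that
is, a quantity that is bounded below and does not increase along the
trajectory.

For strongly convex $f$, Tabei--Tanaka \cite[Theorems~1 and~2]{TT} proved
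that the solutions of \eqref{eq:power} satisfy
\begin{equation}
  f(x(t))-f_*=
  \mathrm{O}\Bigl(\mathrm{e}^{-\frac23\int_1^t r s^{-\alpha}\,\mathrm{d}s}\Bigr).
  \label{eq:target}
\end{equation}
Theirs is the only proof we know that attains the constant $2/3$ for all
$0<\alpha<1$. It starts from Lyapunov functions found by a computer search
\cite{TTsearch}, one for $\alpha=1$ and one for $\alpha<1$. Following
\cite{ADRloj}, it first bounds a modified gap $f-f_*-g(t)\|x-x_*\|^2$. It
then bounds $g(t)\|x-x_*\|^2$ by integrating the velocity of a rescaled
trajectory.

In this paper, we prove \eqref{eq:target} without the search, the modified
gap, the rescaled trajectory, or a case distinction. The functions in
\cite{TT} are tuned so that the cross term caused by the variation of $a$
cancels exactly. Our observation is that no cancellation is needed. The
error is at most a constant times $|\dot a|$ times the energy, and
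$|\dot a|$ is integrable because $a$ is positive and non-increasing.

The ingredients are known. For constant damping, the energy $V$ used below
belongs to a family studied by Sebbouh--Dossal--Rondepierre
\cite[\S4.2]{SDR} and Aujol--Dossal--Rondepierre \cite{ADRqsc}. For
$\alpha=1$, quadratic growth is used to absorb small terms and an
integrable error in \cite[Theorem~4.2]{ADRnes} and \cite[\S4.1]{SDR}.
Borrowing a Lyapunov function from the system with frozen coefficients is
a classical method for slowly varying systems \cite[\S9.6]{Khalil}. Our
contribution is to combine these ideas into a short proof of
\eqref{eq:target}. No result of these works is assumed.

The assumptions on $f$ and $x$ are those of \cite{TT}.

\begin{dfn}[$\mu$-strong convexity]
Let $\mu>0$. We call a differentiable function $f$ $\mu$-strongly convex
when, for all $y,z\in\mathbb{R}^n$,
\begin{equation}
  f(z)\ge f(y)+\langle\nabla f(y),z-y\rangle+\frac{\mu}{2}\|z-y\|^2 .
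  \label{eq:sc}
\end{equation}
\end{dfn}

\noindent
From now on, $f$ is $\mu$-strongly convex and
$x:(0,\infty)\to\mathbb{R}^n$ is a $\mathrm{C}^2$ solution of the system
under discussion. We abbreviate $f(x(t))$ and $\nabla f(x(t))$ to $f$ and
$\nabla f$.

\section{Dynamical system $\ddot{x}+a(t)\dot{x}+\nabla f=0$}

In this section, $x$ solves \eqref{eq:general}, and $T>0$ is such that $a$
is $\mathrm{C}^1$ on $[T,\infty)$ with
\begin{equation}
  0<a(t)\le\tfrac34\sqrt{\mu},\qquad \dot a(t)\le 0
  \qquad (t\ge T).
  \label{eq:assumption}
\end{equation}
After translations, we may take $x_*=0$ and $f_*=0$. Then
$\nabla f(0)=0$, and \eqref{eq:sc} with $(y,z)=(0,x)$ and $(y,z)=(x,0)$
gives
\begin{equation}
  f\ge\frac{\mu}{2}\|x\|^2,
  \qquad
  \langle\nabla f,x\rangle\ge f+\frac{\mu}{2}\|x\|^2 .
  \label{eq:two}
\end{equation}
Put $b=\frac23a$, so that $0<b\le\sqrt{\mu}/2$ for $t\ge T$. We use the
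mechanical energy $W$ and a small perturbation $V$ of it:
\begin{align}
  W&=f+\frac12\|\dot x\|^2, \\
  V&=W+b\langle x,\dot x\rangle+\frac{b^2}{4}\|x\|^2 .
  \label{eq:V}
\end{align}

\begin{lem}
\label{lem:compare}
For $t\ge T$,
\begin{equation}
  \sqrt{\mu}\,|\langle x,\dot x\rangle|\le W\le 2V\le 4W .
\end{equation}
\end{lem}

\begin{proof}
By the first inequality in \eqref{eq:two},
\[
  \sqrt{\mu}\,|\langle x,\dot x\rangle|
  \le\frac{\mu}{2}\|x\|^2+\frac12\|\dot x\|^2\le W .
\]
As $b\le\sqrt{\mu}/2$, the second term in \eqref{eq:V} lies in
$[-W/2,W/2]$ and the third lies in $[0,W/8]$.
\end{proof}

\begin{lem}
\label{lem:decay}
For $t\ge T$,
\begin{equation}
  \dot V\le-\Bigl(b+\frac{2\dot b}{\sqrt{\mu}}\Bigr)V .
  \label{eq:decay}
\end{equation}
\end{lem}

\begin{proof}
From $\ddot x=-\frac32b\dot x-\nabla f$ we get
\begin{align*}
  \dot W&=-\tfrac32b\|\dot x\|^2,\\
  \tfrac{\mathrm{d}}{\mathrm{d}t}\langle x,\dot x\rangle
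  &=\|\dot x\|^2-\tfrac32b\langle x,\dot x\rangle
    -\langle\nabla f,x\rangle .
\end{align*}
Together with
$\frac{\mathrm{d}}{\mathrm{d}t}\|x\|^2=2\langle x,\dot x\rangle$, these
give
\begin{align}
  \dot V={}&-b\Bigl(\langle\nabla f,x\rangle+\frac12\|\dot x\|^2
            +b\langle x,\dot x\rangle\Bigr)\notag\\
  &+\dot b\Bigl(\langle x,\dot x\rangle+\frac b2\|x\|^2\Bigr).
\end{align}
The first parenthesis is at least $V$, by the second inequality in
\eqref{eq:two} and $\mu/2\ge b^2/4$. The second is at least
$-2V/\sqrt{\mu}$, by Lemma~\ref{lem:compare}. Their coefficients $-b$ and
$\dot b$ are non-positive, so \eqref{eq:decay} follows.
\end{proof}

\begin{thm}
\label{thm:general}
Let $f$ be $\mu$-strongly convex, and let $x$ solve \eqref{eq:general}
with $a$ as in \eqref{eq:assumption}. Then the energy
$W=f-f_*+\frac12\|\dot x\|^2$ satisfies
\begin{equation}
  W(t)\le 4\mathrm{e}\,W(T)\,
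  \mathrm{e}^{-\frac23\int_T^t a(s)\,\mathrm{d}s}
  \qquad (t\ge T).
\end{equation}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:decay}, the function
\[
  \mathcal{E}(t)=
  \exp\Bigl(\int_T^t b(s)\,\mathrm{d}s+\frac{2b(t)}{\sqrt{\mu}}\Bigr)V(t)
\]
is non-increasing on $[T,\infty)$. Since $0<2b/\sqrt{\mu}\le1$,
Lemma~\ref{lem:compare} yields
\[
  \tfrac12\,\mathrm{e}^{\int_T^t b(s)\,\mathrm{d}s}\,W(t)
  \le\mathcal{E}(t)\le\mathcal{E}(T)\le 2\mathrm{e}\,W(T).
  \qedhere
\]
\end{proof}

\section{Dynamical system $\ddot{x}+\frac{r}{t^{\alpha}}\dot{x}+\nabla f=0$}

We now return to \eqref{eq:power}. For $\alpha=1$, the rate
$\mathrm{O}(t^{-2r/3})$ goes back to Su--Boyd--Cand\`es
\cite[Theorem~8]{SBC} and Attouch--Chbani--Peypouquet--Redont \cite{ACPR}.
For $0<\alpha<1$, several works give estimates of the form
\begin{equation}
  f-f_*=\mathrm{O}\Bigl(\mathrm{e}^{-m\frac{r}{1-\alpha}t^{1-\alpha}}\Bigr).
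\end{equation}
Cheng--Liu--Shang \cite{CLS} obtain $m=1/2$, and \cite{TTsearch} obtains
every $m<2/3$. The latter range is also reached in
\cite[Theorem~3.3]{SDR}, which builds on Attouch--Cabot \cite{AC} and
requires only convexity and quadratic growth around a unique minimizer.
The endpoint $m=2/3$ is the main result of \cite{TT}. Both theorems of that
paper are special cases of Theorem~\ref{thm:general}.

\begin{thm}[{\cite[Theorems 1 and 2]{TT}}]
\label{thm:power}
Let $f$ be $\mu$-strongly convex, let $r>0$, and let $x$ solve
\eqref{eq:power}. Then, as $t\to\infty$,
\begin{equation}
  f-f_*=
  \begin{cases}
    \mathrm{O}\Bigl(\mathrm{e}^{-\frac23\frac{r}{1-\alpha}t^{1-\alpha}}\Bigr)
      & (0<\alpha<1),\\[6pt]
    \mathrm{O}\bigl(t^{-\frac23r}\bigr) & (\alpha=1).
  \end{cases}
\end{equation}
\end{thm}

\begin{proof}
The coefficient $a(t)=rt^{-\alpha}$ satisfies \eqref{eq:assumption} with
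$T=\bigl(4r/(3\sqrt{\mu})\bigr)^{1/\alpha}$. Up to an additive constant,
$\int_T^t a(s)\,\mathrm{d}s$ equals $\frac{r}{1-\alpha}t^{1-\alpha}$ if
$\alpha<1$ and $r\log t$ if $\alpha=1$. Since $0\le f-f_*\le W$,
Theorem~\ref{thm:general} gives the claim.
\end{proof}

\begin{rem}
In our notation, the two Lyapunov functions of \cite{TT} are constant
multiples of
\[
  \mathrm{e}^{\int_T^t b(s)\,\mathrm{d}s}
  \Bigl(V-\frac{\dot b}{2}\|x\|^2\Bigr).
\]
The extra term cancels $\dot b\langle x,\dot x\rangle$ in $\dot V$, but it
brings $\ddot b$ into the derivative, which is then evaluated from the
formula for the damping. We use the bounded factor
$\mathrm{e}^{2b/\sqrt{\mu}}$ instead, so only the sign of $\dot b$ matters.
Moreover, the comparison $W\le 2V$ removes the need for the separate
distance estimates \cite[Lemmas~4 and~7]{TT}, which are the longest part of
the original proofs.
\end{rem}

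\section{Conclusion}

We proved the rates of \cite{TT} for \eqref{eq:power}, under the same
assumptions, from the single differential inequality \eqref{eq:decay}. The
proof also bounds $\|\dot x\|^2$, gives an explicit constant, and covers
every positive $\mathrm{C}^1$ damping coefficient that decreases to zero.

The argument needs only an energy for constant damping and a bound on its
sensitivity to the damping coefficient. It is natural to ask whether the
same approach shortens the analysis of discrete methods with a monotone
momentum parameter.

\end{document}
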